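# An Error Floor and a Tracy–Widom Horizon for Randomly Initialized AMP in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noiseless real phase retrieval with $n=\delta d$ Gaussian measurements and fixed $\delta>\delta_{\mathsf{str}}\approx1.13$, state evolution predicts that the squared error of Bayes-optimal approximate message passing (AMP) decays like $\delta^{-t}$. Chen, Shen and Xu proved that their randomly initialized AMP reaches any fixed accuracy. Starting from their estimates for the first $O(\log n)$ iterations, we determine how far this can be improved. With high probability, their algorithm never recovers the signal exactly. Uniformly over all later times, its squared error is asymptotic to the state-evolution prediction plus a random floor, and $n$ times this floor converges in law to $\chi_1^2/(2(\delta-1))$. Dividing the measurements by their mean after $\lceil\log^2n\rceil$ iterations removes the floor and gives geometric convergence to the signal direction. This rescaled algorithm follows state evolution up to time $t_n$, in relative error and with probability tending to one, if and only if $t_n=o(n^{1/3}\log n)$. The obstruction is a Tracy–Widom fluctuation of an extreme singular value of the design, and we find the exact asymptotics of the time at which it takes effect.

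## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, let $\|\theta\|=\sqrt d$, and suppose that we observe $X$ and
$$y_i=\eta_i^2,\qquad \eta=X\theta,\qquad n/d=\delta .$$
Chen, Shen and Xu [CSX26] analyze a Bayes-optimal AMP for this model that starts from a random vector and estimates its own signal strength. Between $\delta=1/2$ and $\delta_{\mathsf{str}}\approx1.13$, they show that it follows state evolution for $n^{1/3}/\mathrm{polylog}(n)$ iterations. Above $\delta_{\mathsf{str}}$, they show that it reaches any fixed correlation below one in $O(\log n)$ iterations, and their analysis stops there.

State evolution promises more in the second regime. It predicts that
$$\mathrm{err}_t:=\tan^2\angle(v^t,\theta),$$
the squared error of the iterate $v^t$, tends to zero geometrically. This leads to the following question.

> *Above the strong recovery threshold, how accurate does randomly initialized AMP become, and for how long does state evolution describe its error?*

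We answer both parts. Write $\bar y=n^{-1}\sum_iy_i$.

**Theorem 1.1 (Informal).** *Fix $\delta>\delta_{\mathsf{str}}$. The following hold with probability tending to one.*

- *(Error floor) From a time $\tau=O(\log n)$ onward, the algorithm of [CSX26] satisfies*
$$\mathrm{err}_t=(1+o(1))\Big(\text{state-evolution prediction}+\frac{(\bar y-1)^2}{4(\delta-1)}\Big),$$
*uniformly over the infinite time horizon.*
- *(Exact recovery) If $y$ is replaced by $y/\bar y$ after $\lceil\log^2n\rceil$ iterations, then $\mathrm{err}_t\to0$ geometrically as $t\to\infty$.*
- *(Tracy–Widom horizon) Let $\Gamma$ be the signed distance by which the spectrum of $X^\top X$ protrudes from the Marchenko–Pastur support. If $\Gamma>0$, the rescaled algorithm leaves state evolution at time*
$$(1+o(1))\,\frac{\delta^{1/4}\log n}{6\sqrt\Gamma},$$
*which is of order $n^{1/3}\log n$. If $\Gamma\le0$, it follows state evolution for at least $n^{1-c}$ iterations, for any fixed $c>0$.*

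Both signs of $\Gamma$ have probability bounded away from zero. The three phases described in [CSX26] are thus followed by three more.

- *Phase IV: Saturation.* The algorithm estimates its signal strength $\rho_t$ from a norm, and obtains approximately $\rho_t\sqrt{\bar y}$. The relative error $\epsilon=\sqrt{\bar y}-1$ is only of order $n^{-1/2}$. However, the Bayes nonlinearity subtracts two terms of size $\rho_t$, and the recursion becomes $\rho_{t+1}^2\approx\delta\rho_t^2/(1+\epsilon^2\rho_t^2)$.
- *Phase V: Stalling.* The iterate stays near an explicit biased point forever.
- *Phase VI: Linear convergence.* After rescaling, the normalized error evolves by a Chebyshev recursion. An eigenvalue at distance $n^{-2/3}$ outside the limiting support makes it grow at rate $n^{-1/3}$.

The proof has three ingredients. First, we continue the Gaussian coupling of [CSX26] to unbounded $\rho_t$, where the nonlinearity approaches a discontinuous function. Second, we write AMP as a stable linear system driven by the few measurements whose signs are uncertain. The Onsager correction makes the feedback between sparse sets of measurements vanish, which gives control for all time. Third, we show that the accumulated nonlinear error is spread evenly over the singular vectors, so it cannot cancel the growing mode.

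**Further related work.**

- *AMP for phase retrieval.* The guarantees of [BKM+19, MXM19, MV22] take $n\to\infty$ before $t\to\infty$. Neither of our two effects is visible in that order of limits.
- *Growing horizons.* State evolution [Bol14, BM11] was extended to about $\log n/\log\log n$ iterations in [RV18], and to polynomially many in particular models in [LW22, LFW23, JP25, CSX26]. These works give sufficient horizons. We obtain a necessary and sufficient one for the rescaled algorithm. For iterative decoding on sparse graphs, sharp finite-size laws are known near the threshold [AMRU09, DM08].
- *Linear iterations and spectral edges.* The reduction of linear AMP to $2\times2$ blocks appears in [RSFS19], and iterations built on Marchenko–Pastur orthogonal polynomials appear in [PS20]. That such polynomials detect the spectral edge at degree $n^{1/3}$ is the basis of [FS10]. Edge statistics also govern the halting times of eigenvalue algorithms [DT17]. Our third ingredient uses the block Krylov reduction of [CDL+24], implemented through lazy sampling as in [Lu21].

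**Paper organization.** Section 2 states the results. Section 3 collects the tools, including what we take from [CSX26]. Section 4 analyzes Phases IV–VI. The appendices contain the deferred proofs.

**Notation.** "With high probability" (w.h.p.) means with probability tending to one. Constants $C,c>0$ may depend on $\delta$, and $\Lambda$ denotes a power of $\log n$. They may change from line to line but never depend on time. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^{o(1)}B$ uniformly in all indices. The projection orthogonal to $\eta$ is $P^\perp$.

## 2 Main result

### 2.1 AMP and state evolution

The algorithm of [CSX26, (11)–(15)] starts from $v^0\sim\mathcal N(0,I_d)$ and $u^0=Xv^0$. At time $t$ it forms
$$\hat\rho_t=\sqrt{(\|u^t\|^2/n-1)\vee n^{-1/2}},\qquad e_t(u,y)=(\hat\rho_t+\hat\rho_t^{-1})\sqrt y\tanh(\hat\rho_tu\sqrt y)-u .$$
In their notation, $\hat\rho_t=\hat\mu_t$ and $e_t=h_t^\star/\hat\mu_t$. With $e^t=e_t(u^t,y)$, $N_t=\|e^t\|/\sqrt d$ and $w^t=e^t/N_t$, the update is
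$$v^{t+1}=X^\top w^t-c_tv^t,\qquad u^{t+1}=Xv^{t+1}-w^t,\qquad c_t=\frac1{dN_t}\sum_i\partial_ue_t(u_i^t,y_i).\tag{1}$$
Put
$$\rho_t=\langle v^t,\theta\rangle/d,\qquad \tau=\inf\{t:|\rho_t|\ge1\},\qquad\epsilon=\sqrt{\bar y}-1 .$$

For independent standard Gaussian scalars $\eta_0,\xi_0$, let
$$e_\rho=(\rho+\rho^{-1})\eta_0\tanh\big(\rho\eta_0(\rho\eta_0+\xi_0)\big)-\rho\eta_0-\xi_0,\qquad\psi(\rho)=\delta\,\mathbb Ee_\rho^2 .$$
The state-evolution map is $F(\rho^2)=\rho^2\psi(\rho)$, and $\delta_{\mathsf{str}}=\sup_{\rho>0}1/\mathbb Ee_\rho^2$. State evolution predicts $\mathrm{err}_t\approx1/\mu_t$, where $\mu_{t+1}=F(\mu_t)$.

**Theorem 2.1 (Error floor).** *Fix $\delta>\delta_{\mathsf{str}}$ and run (1). Let $\mu_\tau=\rho_\tau^2$ and $\mu_{t+1}=F(\mu_t)$. W.h.p., $\tau\le C\log n$ and $\mathrm{err}_t\ge1/2$ for $t<\tau$. Moreover,*
$$\sup_{t\ge\tau}\left|\frac{\mathrm{err}_t}{\mu_t^{-1}+\epsilon^2/(\delta-1)}-1\right|\longrightarrow0\quad\text{in probability}.\tag{2}$$

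Write $\mathrm{corr}_t=(1+\mathrm{err}_t)^{-1/2}$ for the correlation between $v^t$ and $\theta$.

**Corollary 2.2.** *In the same setting, for every $a>0$,*
$$\mathbb P\big(\exists t\ge0:\ \mathrm{corr}_t\ge1-a/n\big)\longrightarrow\mathbb P\big(\chi_1^2\le4(\delta-1)a\big).$$
*If $a_n\to0$ and $na_n\to\infty$, then w.h.p. correlation $1-a_n$ is first reached at time $\tau+\log_\delta(1/a_n)+O(1)$. The first time $t\ge\tau$ with $\mu_t\,\mathrm{err}_t>2$ is $\tau+\log_\delta n+O_{\mathbb P}(1)$.*

So the fixed accuracy in [CSX26, Theorem 2.1] can be replaced by $a_n$, with success probability tending to one, exactly when $na_n\to\infty$. Running longer does not help.

Now let $t_0=\lceil\log^2n\rceil$. **Rescaled AMP** is the iteration (1) with $y$ replaced by $y/\bar y$ at all times $t\ge t_0$. For a matrix $A$, define
$$\Gamma(A)=\max\big\{\lambda_{\max}(A^\top A)-(\sqrt\delta+1)^2,\ (\sqrt\delta-1)^2-\lambda_{\min}(A^\top A)\big\}.$$
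Restart state evolution from $\tilde\mu_{t_0}=1/\mathrm{err}_{t_0}$, with $\tilde\mu_{t+1}=F(\tilde\mu_t)$. For fixed $\kappa\in(0,1)$, its breakdown time is
$$T_\kappa=\inf\{t\ge t_0:\ |\tilde\mu_t\,\mathrm{err}_t-1|>\kappa\}.$$

**Theorem 2.3 (Rescaled AMP).** *Fix $\delta>\delta_{\mathsf{str}}$ and $\kappa,c\in(0,1)$. W.h.p., rescaled AMP satisfies the following.*

- **Exact recovery.** *For all $k\ge0$, $\ \mathrm{err}_{t_0+k}\le(k+1)^2(\delta-n^{-1/4})^{-k}$.*
- **Breakdown.** *If $\Gamma(X)>0$, then $\ \Big|\dfrac{6\sqrt{\Gamma(X)}}{\delta^{1/4}\log n}\,T_\kappa-1\Big|\le c$.*
- **Persistence.** *If $\Gamma(X)\le0$, then $T_\kappa\ge n^{1-c}$.*

**Corollary 2.4.** *For a deterministic sequence $t_n$, we have $\mathbb P(T_\kappa>t_n)\to1$ if and only if $t_n=o(n^{1/3}\log n)$.*

Let $p_{\mathsf{TW}}\approx0.17$ be the probability that a real Tracy–Widom variable is positive. By Lemma 3.2 below, all limit points of $\mathbb P(\Gamma(X)>0)$ lie in $[p_{\mathsf{TW}},2p_{\mathsf{TW}}]$.

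### 2.2 Further discussion

- *(The exponent $1/3$)* Bolthausen's constant $\mu F'(\mu)/F(\mu)$ tends to one in the strong regime, by (7) below. Corollary 2.4 shows that the exponent $1/3$ is a true barrier in this marginal case. It does not show that the horizon of [CSX26] is sharp in the intermediate regime, where the constant is below one.
- *(Rescaling from the start)* We rescale at time $t_0$ because the estimates of [CSX26] concern the original data. We have not analyzed rescaling from time zero.

## 3 Non-asymptotic tools

### 3.1 Coupling and initial estimates

Write $z^t=v^t-\rho_t\theta$ and $\xi^t=u^t-\rho_t\eta$, so that $\mathrm{err}_t=\|z^t\|^2/(d\rho_t^2)$. Set $T=2t_0$. Let $Q$ and $R$ be the Gram–Schmidt matrices of $z^0,\dots,z^T$ and $w^0,\dots,w^T$. Put $\gamma_t=Q^\top z^t/\sqrt d$ and $\ell_t=R^\top w^t/\sqrt d$, and note that $\|\ell_t\|=1$.

**Proposition 3.1 ([CSX26]).** *Either algorithm can be coupled to standard Gaussian matrices $G\in\mathbb R^{n\times(T+1)}$ and $S\in\mathbb R^{d\times(T+1)}$, independent of each other and of $\eta$, as follows.*

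*(i) Column $j$ of $G$ is independent of $w^0,\dots,w^{j-1}$, and column $j$ of $S$ is independent of $\theta,z^0,\dots,z^j$. Let $\bar G,\bar S$ be obtained by projecting each column orthogonally to those vectors. For $t<T$,*
$$z^{t+1}=\bar S\ell_t+QD_t,\qquad D_t:=\bar G^\top w^t/\sqrt d-\sqrt d\,c_t\gamma_t,\tag{3}$$
$$\xi^{t+1}=\bar G\gamma_{t+1}+R\big(\bar S^\top z^{t+1}/\sqrt d-\sqrt d\,\ell_t\big).\tag{4}$$

*(ii) Let $\mathcal R_t=\|\xi^t-G\gamma_t\|\vee\sqrt d\,\big|\|\gamma_t\|-1\big|$. If $\delta>\delta_{\mathsf{str}}$, then w.h.p. $\tau\le C\log n$, $|\rho_\tau|\le C$ and $\max_{t\le\tau}\mathcal R_t\le\Lambda$.*

Part (i) is the construction of their Section 3.1 and Lemma 3.3, which allows nonlinearities depending on $y$ and the past. Part (ii) combines their Lemma 4.4, Propositions 4.5, 4.6, 4.10 and 4.13, and Appendix E.1, with $M=1$. We also use two identities from their Appendix D:
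$$\delta\,\mathbb E[\eta_0e_\rho-\rho\,\partial_{\xi_0}e_\rho]=\rho\psi(\rho),\qquad\delta\,\mathbb E(\partial_{\xi_0}e_\rho)^2=F'(\rho^2).\tag{5}$$

Replacing $(\theta,\eta)$ by $(-\theta,-\eta)$ changes neither the data nor the iterates. We impose every high-probability event for both signs, and may therefore assume $\rho_\tau>0$. We also work on the high-probability event
$$\frac1{\log n}\le\sqrt n|\epsilon|\le\log n,\qquad n^{-2}\le|\eta_i|\le\log n\ \ \forall i,\qquad\#\{i:|\eta_i|\le s\}\le ns+\Lambda\sqrt n\ \ \forall s>0 .$$

### 3.2 The nonlinearity at large signal strength

Let $\varsigma_t=\sqrt{\bar y}$ at rescaled steps and $\varsigma_t=1$ otherwise. Put $\epsilon_t=\sqrt{\bar y}/\varsigma_t-1$, which equals $0$ or $\epsilon$ respectively. Define $b^t$ and $q_t$ by
$$e^t=\frac{\hat\rho_t+\hat\rho_t^{-1}}{\varsigma_t}\,\eta-u^t+b^t=q_t\eta-\xi^t+b^t .$$
For any decomposition $u^t=p\eta+\xi$ with $p>0$,
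$$b_i^t=\alpha(1+\hat\rho_t^{-2})\beta_\alpha(p\eta_i,\xi_i),\qquad\alpha=\frac{\hat\rho_t}{\varsigma_tp},\qquad\beta_\alpha(s,\xi)=s\big(\tanh(\alpha s(s+\xi))-1\big).$$
Also $N_tc_t=\omega_t-\delta$, where $\omega_t=d^{-1}\sum_i\partial_\xi b_i^t$.

Suppose $\alpha\in[1/2,2]$. Then $|\beta_\alpha|\le2|s|$ and $|\partial_\xi\beta_\alpha|\le2s^2$. When $|s|\ge2|\xi|$, the argument of $\tanh$ is at least $s^2/4$. Hence every partial derivative $\partial\beta$ in $(s,\xi,\alpha)$ of order $0$ to $3$ satisfies
$$|\partial\beta|\le C(1+|\xi|)^C\ \text{ always},\qquad|\partial\beta|\le Ce^{-s^2/4}\ \text{ if }|s|\ge2|\xi| .\tag{6}$$
Now $e_\rho=\eta_0/\rho-\xi_0+(1+\rho^{-2})\beta_1(\rho\eta_0,\xi_0)$, and $\rho\eta_0$ has density at most $1/\rho$. So (5) and (6) give, for $\rho\ge1$,
$$\psi(\rho)=\delta+O(1/\rho),\qquad F'(\rho^2)=\delta+O(1/\rho),\qquad\mathbb E[\eta_0e_\rho]=O(1/\rho).\tag{7}$$
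By definition $\psi\ge\delta/\delta_{\mathsf{str}}>1$. In particular $\delta>1$.

### 3.3 An exact linear system

Let $W$ be the restriction of $X$ to $\theta^\perp$, and set
$$\bar W=P^\perp W,\qquad g=\sqrt d\,W^\top\eta/\|\eta\| .$$
Given $\eta$, the map $\bar W:\theta^\perp\to\eta^\perp$ is an $(n-1)\times(d-1)$ Gaussian matrix, and $g$ is an independent standard Gaussian vector in $\theta^\perp$. Define
$$Y_t=\frac{(z^t,P^\perp u^t)}{\rho_t},\qquad\mathcal L(z,u)=\Big(z-\frac{\bar W^\top u}\delta,\ \bar W\Big(z-\frac{\bar W^\top u}\delta\Big)+\frac u\delta\Big),$$
$$k_t=\frac{\langle\eta,e^t\rangle}{\rho_t\|\eta\|\sqrt n},\qquad\delta_t=\delta-\omega_t+\delta\sqrt{\bar y}\,k_t .$$
The first update in (1) reads $N_tv^{t+1}=X^\top e^t+(\delta-\omega_t)v^t$. Its component along $\theta$ is $N_t\rho_{t+1}=\delta_t\rho_t$. Projecting the two updates onto $\theta^\perp$ and $\eta^\perp$ then gives
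$$Y_{t+1}=\frac\delta{\delta_t}\,\mathcal L\Big(Y_t+\Big(\frac{k_tg}{\sqrt\delta}-\frac{\omega_tz^t}{\delta\rho_t},\ -\frac{P^\perp b^t}{\rho_t}\Big)\Big),\tag{8}$$
$$\frac1{\rho_{t+1}}=\frac1{\delta_t}\Big(\delta k_t^2+\frac{\|P^\perp(u^t-b^t)\|^2}{d\rho_t^2}\Big)^{1/2}.\tag{9}$$

Let $\nu$ be the Marchenko–Pastur limit of the spectrum of $X^\top X$. With $r=\delta^{-1/2}$ and $\lambda=1+\delta-2\sqrt\delta\cos\vartheta$, it is
$$\nu(d\lambda)=\frac2\pi\,\frac{\sin^2\vartheta}{|1-re^{i\vartheta}|^2}\,d\vartheta,\qquad0\le\vartheta\le\pi .$$

**Lemma 3.2.** *(i) For $A\in\{X,W,\bar W\}$, each of the two terms defining $\Gamma(A)$, multiplied by $n^{2/3}$, converges in law to a positive multiple of a real Tracy–Widom variable. The multiples do not depend on $A$.*

*(ii) W.h.p., the singular values $\sigma_l$ of $\bar W$ satisfy $\sup_x\big|\#\{l:\sigma_l^2\le x\}-d\,\nu((-\infty,x])\big|\prec1$.*

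*(iii) $n^{2/3}(\Gamma(X)-\Gamma(\bar W))\to0$ in probability.*

*Proof.* Part (i) is [Joh01] for the largest eigenvalue and [FS10] for the smallest. Part (ii) is [PY14, Theorem 3.3]. Changing a dimension by one moves the edges and the limiting distribution function by $O(1/n)$.

For (iii), interlacing orders each extreme singular value of $W$ against those of $X$ and of $\bar W$. Two ordered random variables with the same limit law differ by $o_{\mathbb P}(1)$, as one sees by taking expectations of $\arctan$. ∎

Let $f_l$ be the right singular vectors of $\bar W$, and put
$$J_l=\frac{1+\delta-\sigma_l^2}{2\sqrt\delta},\qquad\cosh\phi=1\vee\max_l|J_l|=1+\frac{\Gamma(\bar W)_+}{2\sqrt\delta},\qquad\phi\ge0 .$$
The Tracy–Widom law is continuous. Hence w.h.p. one of the following holds:
$$\begin{aligned}&\Gamma(X)\le0,\quad\phi=0,\quad1-\max_l|J_l|\ge n^{-2/3}/\log n;\\&\Gamma(X)>0,\quad\phi=(1+o(1))\,\delta^{-1/4}\sqrt{\Gamma(X)}=n^{-1/3+o(1)}.\end{aligned}\tag{10}$$

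In the singular bases, $\mathcal M:=\sqrt\delta\,\mathcal L$ acts as the scalar $r$ on $\{0\}\times\ker\bar W^\top$. On the remaining coordinates it consists of bounded $2\times2$ blocks $M_l$, each with determinant $1$ and trace $2J_l$. Thus $M_l^k=U_{k-1}(J_l)M_l-U_{k-2}(J_l)I$, where $U_k$ is the Chebyshev polynomial of the second kind. It follows that $A_{k,l}:=\max_{j\le k}\|M_l^j\|$ satisfies
$$A_{k,l}\le Ce^{k\phi}\min(k+1,\phi^{-1}),\qquad A_{k,l}\le C\min\big(k+1,(1-J_l^2)^{-1/2}\big)\ \text{ if }|J_l|\le1 .\tag{11}$$
In particular $\|\mathcal L^k\|\le C\delta^{-k/3}$.

The equation $Y_\star=\mathcal L(Y_\star+(g/\sqrt\delta,0))$ has the solution
$$Y_\star=(z_\star,u_\star)=\Big(\frac{\delta-1}{\sqrt\delta}(\bar W^\top\bar W)^{-1}g,\ \sqrt\delta\,\bar W(\bar W^\top\bar W)^{-1}g\Big),$$
and $\|Y_\star\|\le C\sqrt n$ w.h.p.

The next two lemmas are proved in Appendix B. Let $m=\lceil n^{4/5}\rceil$, and let $\|u\|_{(m)}$ be the largest Euclidean norm of $m$ coordinates of $u$.

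**Lemma 3.3 (Sparse feedback).** *Let $\mathcal N_ka$ be the second component of $\mathcal L^k(0,P^\perp a)$. Then $\|u_\star\|_{(m)}=o(\sqrt n)$ w.h.p., and*
$$\sum_{k\ge1}\ \sup\big\{\|\mathcal N_ka\|_{(m)}:\ a\text{ is }m\text{-sparse},\ \|a\|\le1\big\}\longrightarrow0\quad\text{in probability}.$$

**Lemma 3.4 (Delocalization).** *Condition on $\eta$. Suppose that a procedure whose other inputs are independent of $\bar W$ makes at most $\log^3n$ adaptive products with $\bar W$ and $\bar W^\top$, and returns $E\in\theta^\perp\times\eta^\perp$. W.h.p., the component of $E$ in every block $M_l$ has norm at most $\Lambda\|E\|/\sqrt n$.*

## 4 Proofs of Theorems 2.1 and 2.3

### 4.1 Analysis of Phase IV

The following proposition is proved in Appendix A.

**Proposition 4.1.** *For either algorithm, w.h.p., $\rho_t\ge1$ and $\mathcal R_t\prec1$ for $\tau\le t\le T$. Moreover, for $\tau\le t<T$,*
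$$\frac1{\rho_{t+1}^2}=\Big(\frac1{F(\rho_t^2)}+\frac{\delta\epsilon_t^2}{\psi(\rho_t)^2}\Big)\big(1+O_\prec(n^{-1/2})\big),\tag{12}$$
*and*
$$\begin{gathered}\|\xi^t\|_\infty\prec1,\qquad\langle\eta,\xi^t\rangle\prec\sqrt n,\\ q_t-\epsilon_t\rho_t-\rho_t^{-1}\prec n^{-1/2},\qquad\|b^t\|^2/n+|\omega_t|\prec\rho_t^{-1}+n^{-1/2}.\end{gathered}\tag{13}$$

We deduce (2) on $[\tau,t_0]$. There $\mathrm{err}_t=(1+o(1))\rho_t^{-2}$, so it suffices to solve (12).

Let $t_1=\tau+\lceil\sqrt{\log n}\rceil$. Up to time $t_1$ we have $\rho_t\le n^{o(1)}$, so the $\epsilon^2$ term is a relative error $O_\prec(1/n)$. By (7), the map $s\mapsto\log F(e^s)$ is Lipschitz on $[0,\infty)$. Therefore
$$|\log(\rho_t^2/\mu_t)|\prec C^{\sqrt{\log n}}\,n^{-1/2}=o(1),\qquad\tau\le t\le t_1 .$$

After $t_1$, both $\rho_t^2$ and $\mu_t$ exceed $e^{c\sqrt{\log n}}$. By (7), the two recursions become
$$\rho_{t+1}^{-2}=(\rho_t^{-2}+\epsilon^2)/\delta,\qquad\mu_{t+1}^{-1}=\mu_t^{-1}/\delta,$$
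each up to a factor $1+o(1/t_0)$. All terms are positive, and $\epsilon^2=o(\rho_{t_1}^{-2})$. Summing the geometric series proves (2) on $[\tau,t_0]$.

Let $s_0=\lfloor t_0/2\rfloor$. It follows that $\rho_t\asymp1/|\epsilon|$ on $[s_0,t_0]$. For rescaled AMP, (12) also gives
$$\rho_{t_0+k}^2=(1+o(1))\,\delta^k\rho_{t_0}^2,\qquad0\le k\le t_0 .\tag{14}$$
For that algorithm, (13) yields $k_t=\epsilon_t+O_\prec(n^{-1/4}/\rho_t)$, $\|b^t\|\prec n^{1/4}$ and $\omega_t\prec n^{-1/2}$ on $[s_0,T)$. Substituting into (8),
$$Y_{t+1}=\mathcal L\big(Y_t+\epsilon_t(g/\sqrt\delta,0)\big)+O_\prec(n^{1/4}/\rho_t),\qquad s_0\le t<T .\tag{15}$$

### 4.2 Analysis of Phase V

**Proposition 4.2.** *For the original algorithm, $\sup_{t\ge t_0}\|Y_t-\epsilon Y_\star\|=o_{\mathbb P}(|\epsilon|\sqrt n)$.*

*Proof.* Write $\mathsf e=|\epsilon|\sqrt n$ and fix a small $\iota>0$. Consider the hypothesis
$$K^{-1}\le|\epsilon|\rho_s\le K,\qquad\|Y_s\|\le K_0\mathsf e,\qquad\|P^\perp u^s/\rho_s\|_{(m)}\le\iota\mathsf e .\tag{H$_s$}$$
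Choose $K_0$ large, with $\|Y_\star\|\le(K_0-1)\sqrt n$, and then $K$ large in terms of $K_0$ and $\delta$. By Section 4.1, (H$_s$) holds for $s_0\le s\le t_0$. Constants below may depend on $K$ and $K_0$, but not on $\iota$.

*One step.* Assume (H$_s$), and write $u^s=p\eta+\bar\xi$ with $\bar\xi=P^\perp u^s$. Since $\xi^s=Wz^s-w^{s-1}$ has norm $O(\sqrt n)$,
$$p=\rho_s+O(1),\qquad\|\bar\xi\|\le C\sqrt n,\qquad\hat\rho_s=p\sqrt{\bar y}+O(1/p).$$
Let $B=\{i:|p\eta_i|\le2|\bar\xi_i|+\log n\}$. Each $i\in B$ has $|\bar\xi_i|>n^{1/8}$ or $|\eta_i|\le n^{-1/4}$. Hence $|B|\le Cn^{3/4}\le m$.

Off $B$, both $b_i^s$ and $\partial_\xi b_i^s$ are $O(e^{-(\log n)^2/4})$ by (6). On $B$, they are bounded by $C(|\bar\xi_i|+\log n)$ and $C(|\bar\xi_i|+\log n)^2$ respectively. Using also $\|\eta\|_{(m)}=o(\sqrt n)$, we get for large $n$
$$\|b^s\|\le C\iota\sqrt n,\qquad|\omega_s|\le C\iota^2,\qquad\langle\eta,b^s\rangle=o(n).$$
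Consequently $k_s=\epsilon(1+o(1))$ and $\delta_s=\delta+O(\iota^2)$. For small $\iota$, (9) gives
$$\frac{|\epsilon|}{2\sqrt\delta}\le\frac1{\rho_{s+1}}\le2(K_0+2)|\epsilon| ,$$
which is the first part of (H$_{s+1}$). Equation (8) gives
$$Y_{s+1}-\epsilon Y_\star=\mathcal L(Y_s-\epsilon Y_\star)+\mathcal L(0,P^\perp a^s)+O(\iota^2\mathsf e),$$
where $a^s=-b^s\mathbf 1_B/\rho_s$ is $m$-sparse and $\|a^s\|\le C\iota\mathsf e$.

*Induction.* Let $t\ge t_0$ and assume (H$_s$) for $s_0\le s<t$. Since $\|\mathcal L^k\|\le C\delta^{-k/3}$,
$$Y_t-\epsilon Y_\star=\sum_{s=s_0}^{t-1}\mathcal L^{t-s}(0,P^\perp a^s)+O(\iota^2\mathsf e)+o(\mathsf e).$$
This has norm at most $C\iota\mathsf e$, which gives the second part of (H$_t$). By Lemma 3.3,
$$\|P^\perp u^t/\rho_t\|_{(m)}\le(C\iota^2+o(1))\,\mathsf e\le\iota\mathsf e ,$$
which gives the third.

The high-probability events used do not depend on $t$, so the induction runs forever. Since $\iota$ is arbitrary, the proposition follows. ∎

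### 4.3 Analysis of Phase VI

For rescaled AMP, set $\tilde Y_k=\delta^{k/2}Y_{t_0+k}/\epsilon$, with first component $\tilde z^k$.

**Proposition 4.3.** *W.h.p., $\|\tilde Y_k\|\le C\sqrt n\,(k+1)e^{k\phi}$ for all $k\ge0$. Moreover, there is a vector $E$, with component $O_\prec(n^{-1/4})$ in every block, such that*
$$\tilde Y_k=\mathcal M^kY_\star+\mathcal M^{k-t_0}E+O(n^{-10}ke^{k\phi}),\qquad k\ge t_0 .\tag{16}$$

*Proof.* **Up to time $T$.** Iterating (15) over $[s_0,t_0)$ gives $\tilde Y_0=Y_\star+O_\prec(n^{1/4})$. We iterate further over $[t_0,T)$, using (14) and $\|\mathcal M^k\|\prec1$ for $k\le t_0$. This shows that
$$E:=\tilde Y_{t_0}-\mathcal M^{t_0}Y_\star\quad\text{satisfies}\quad\|E\|\prec n^{1/4}.$$

The vector $Y_\star$ equals $\sum_{j=1}^{t_0}\mathcal L^j(g/\sqrt\delta,0)$ up to an error $e^{-c\log^2n}$. So, to that precision, $E$ can be computed from $(\theta,\eta,g,v^0)$ using $O(t_0)$ products with $\bar W$ and $\bar W^\top$. Lemma 3.4 gives the bound on its components. By (14), we also have $\|\tilde Y_k\|\le C\sqrt n$ for $k\le t_0$.

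**After time $T$.** Let $H_t=\|Y_t\|+1/\rho_t$. We claim that if $\rho_t>0$ and $H_t\le n^{-10}$, then
$$\|Y_{t+1}-\mathcal LY_t\|\le nH_t^2,\qquad0<1/\rho_{t+1}\le\|Y_t\|+nH_t^2 .\tag{17}$$

Indeed, $\|u^t/\rho_t-\eta\|\le C\sqrt nH_t$, which is much smaller than $\min_i|\eta_i|$. Every $\hat\rho_tu_i^t\eta_i/\varsigma_t$ therefore exceeds $\rho_t$, and so $\|b^t\|+|\omega_t|\le\rho_t^{-3}$.

Write $u^t=p\eta+P^\perp u^t$. Then
$$(\hat\rho_t+\hat\rho_t^{-1})^2=p^2\bar y+\|P^\perp u^t\|^2/n+1+\hat\rho_t^{-2}.$$
Because $\varsigma_t=\sqrt{\bar y}$, this gives $c\rho_t^{-2}\le k_t\le CH_t^2$. In particular $e^t\ne0$, and (17) follows from (8) and (9).

By (14), $H_T\le C\sqrt n|\epsilon|\delta^{-t_0/2}\le n^{-20}$. Induction using (17) and $\|\mathcal L^j\|\le C\delta^{-j/3}$ now gives $H_{T+j}\le CH_T\delta^{-j/3}$ for all $j$. Summing the quadratic errors with (11),
$$\|\tilde Y_k-\mathcal M^{k-t_0}\tilde Y_{t_0}\|\le Cke^{k\phi}\,\frac{\delta^{t_0/2}}{|\epsilon|}\,nH_T^2\sum_{j\ge0}\delta^{j/2-2j/3}\le n^{-10}ke^{k\phi}.$$
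This proves (16). The norm bound for $k\ge t_0$ follows from the same display and (11). ∎

We next evaluate the main term. Let $g_l=\langle g,f_l\rangle$. Given $\bar W$, these are i.i.d. standard Gaussians. The first component of $\mathcal M^kY_\star$ is $\sum_lg_lp_k(J_l)f_l$, where, with $\lambda=1+\delta-2\sqrt\delta J$,
$$p_0=\frac{\delta-1}{\sqrt\delta\,\lambda},\qquad p_1=\frac{\delta-1}\lambda-1,\qquad p_{k+1}=2Jp_k-p_{k-1}.$$
For $J=(\zeta+\zeta^{-1})/2$, the solution is
$$p_k(J)=r\,\frac{\zeta^{k+1}\mathsf B(\zeta)-\zeta^{-k-1}\mathsf B(\zeta)^{-1}}{\zeta-\zeta^{-1}},\qquad\mathsf B(\zeta)=\frac{1-r/\zeta}{1-r\zeta},\tag{18}$$
as one checks at $k=0$ and $k=1$. Taking $\zeta=e^{i\vartheta}$,
$$\int p_k^2\,d\nu=\frac{r^2}\pi\int_0^\pi\Big(\frac1{|1-r\zeta|^2}-\operatorname{Re}\frac{\zeta^{2k+1}(\zeta-r)}{(1-r\zeta)^3}\Big)d\vartheta=\frac1{\delta-1}.\tag{19}$$
The second term integrates to zero because it is the real part of a function that is analytic in the disc and vanishes at the origin.

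So the limiting spectrum reproduces state evolution at every time. The next proposition measures the effect of the actual spectrum.

**Proposition 4.4.** *Fix $c\in(0,1)$. Let $k_{\max}=n^{1-c}$ if $\phi=0$, and $k_{\max}=\phi^{-1}\log n$ otherwise. W.h.p., uniformly for $t_0\le k\le k_{\max}$,*
$$(\delta-1)\|\tilde z^k\|^2/d=1+o(1)+\mathcal O_k .$$
*If $\phi=0$, then $\mathcal O_k=0$. If $\phi>0$, then $0\le\mathcal O_k\prec n^{-1/3}e^{2k\phi}$, and $\mathcal O_k\ge n^{-1/3-o(1)}e^{2k\phi}$ whenever $k\phi\ge1$.*

*Proof.* By (16),
$$\langle\tilde z^k,f_l\rangle=g_lp_k(J_l)+O_\prec(n^{-1/4})A_{k,l}.\tag{20}$$
Also $|p_k(J_l)|\le CA_{k,l}$. Let $\mathcal O_k$ be the contribution of the indices with $|J_l|>1$.

*Indices with $|J_l|\le1$.* By (10) and (11), $A_{k,l}\le n^{2/5}$. By Lemma 3.2(ii), at most $Cns^3+n^{o(1)}$ indices have $1-J_l^2\le s^2$. A dyadic decomposition gives
$$\sum_{l:\ 0\le1-J_l^2\le s^2}A_{k,l}^2\le Csn+n^{4/5+o(1)},\qquad0<s\le1 .\tag{21}$$
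Taking $s=1$ shows that the errors in (20) have total squared norm $O_\prec(\sqrt n)$.

For fixed $s$, the function $p_k^2\mathbf 1\{1-J^2\ge s^2\}$ has total variation $O_s(k)$. By Lemma 3.2(ii), its sum over the spectrum differs from $d$ times its $\nu$-integral by $O_\prec(k)=o(n)$. Letting $s\to0$ and using (19) and (21),
$$\sum_{|J_l|\le1}p_k(J_l)^2=\frac d{\delta-1}+o(n).$$
Each summand is at most $Cn^{4/5}$. Bernstein's inequality and a union bound over $k$ show that inserting the weights $g_l^2$ changes the sum by $o(n)$.

*Indices with $|J_l|>1$.* There are at most $n^{o(1)}$ of them, and $\max_l|g_l|\le\log n$ w.h.p. By (10), (11) and (20), each contributes $O_\prec(n^{2/3}e^{2k\phi})$ to $\|\tilde z^k\|^2$.

For the extreme index, $\zeta=\pm e^\phi$ and $\mathsf B(\zeta)=1+o(1)$. When $k\phi\ge1$, (18) gives $|p_k(J_l)|\asymp e^{k\phi}/\phi$. This index depends only on $\bar W$, so $|g_l|\ge1/\log n$ w.h.p. The first term of (20) then dominates, which proves the lower bound. ∎

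### 4.4 Completing the proofs

*Proof of Theorem 2.1.* The claims about $\tau$ and about $t<\tau$ follow from Proposition 3.1(ii). Section 4.1 proves (2) up to $t_0$. For $t\ge t_0$, we have $\mu_t^{-1}=o(\epsilon^2)$, and Proposition 4.2 gives $\mathrm{err}_t=\mathrm{err}_{t_0}+o(\epsilon^2)$ uniformly. ∎

*Proof of Corollary 2.2.* Theorem 2.1 gives $\inf_t\mathrm{err}_t=(1+o(1))\epsilon^2/(\delta-1)$. By the central limit theorem, $n\epsilon^2$ converges in law to $\chi_1^2/2$. Since $1-\mathrm{corr}_t\sim\mathrm{err}_t/2$ at small error, the first claim follows. By (7) and geometric growth, $\mu_t\asymp\delta^{t-\tau}$. Substituting this into (2) gives the two hitting times. ∎

*Proof of Theorem 2.3.* We have $\mathrm{err}_{t_0+k}=\epsilon^2\delta^{-k}\|\tilde z^k\|^2/d$. Exact recovery follows from the norm bound in Proposition 4.3, because $\epsilon\to0$ and $\phi=o(n^{-1/4})$.

By (7) and (2), $\tilde\mu_{t_0+k}=(1+o(1))\delta^k(\delta-1)/\epsilon^2$ uniformly in $k\ge0$. So $\tilde\mu_t\,\mathrm{err}_t=1+o(1)$ on $[t_0,T]$, by (14). For $t_0\le k\le k_{\max}$, Proposition 4.4 gives
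$$\tilde\mu_{t_0+k}\,\mathrm{err}_{t_0+k}=(1+o(1))(1+\mathcal O_k).$$

If $\phi=0$, this proves persistence. If $\phi>0$, then $\mathcal O_k\to0$ uniformly for $k\le(1-c/2)\log n/(6\phi)$, while $\mathcal O_k\to\infty$ at $k=\lceil(1+c/2)\log n/(6\phi)\rceil$. The formula for $\phi$ in (10) completes the proof. ∎

*Proof of Corollary 2.4.* The sequence $n^{2/3}\Gamma(X)$ is tight, which gives sufficiency. The Tracy–Widom law has unbounded support, so $\liminf_n\mathbb P(n^{2/3}\Gamma(X)>K)>0$ for every $K$. Hence, for every $a>0$, the event $T_\kappa\le an^{1/3}\log n$ has probability bounded away from zero. This gives necessity. ∎

## A Proof of Proposition 4.1

**Concentration.** Each column of $G-\bar G$ or $S-\bar S$ is the projection of a Gaussian vector onto an independent subspace of dimension at most $T+2$. Standard Gaussian estimates therefore give, w.h.p.,
$$\|G-\bar G\|+\|S-\bar S\|\le\Lambda,\qquad\big\|[\eta,G]^\top[\eta,G]-nI\big\|+\|S^\top S-dI\|\le\Lambda\sqrt n .$$
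Also, every row of $[\eta,G]$ has norm at most $\log^2n$.

Consider parameters $1\le\rho\le e^{\log^3n}$, $\alpha\in[1/2,2]$, and $\gamma,\gamma'\in\mathbb R^{T+1}$ of norm at most $2$. Write $\beta_i=\beta_\alpha(\rho\eta_i,(G\gamma)_i)$. W.h.p., uniformly in the parameters, each of
$$\sum_i\eta_i\beta_i,\qquad\sum_i\beta_i^2,\qquad\sum_i\partial_\xi\beta_i,\qquad\sum_i(G\gamma')_i\beta_i\tag{22}$$
is within $\Lambda\sqrt n$ of its mean.

To see this, truncate to rows of norm at most $\log^2n$, which changes the means by $o(1)$. By (6), the truncated summands are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in the parameters. Hoeffding's inequality on a $1/n$-net, of cardinality $e^\Lambda$, proves the claim.

We now induct on $t\ge\tau$. Assume $1\le\rho_t\le e^{\log^3n}$ and $\mathcal R_t\le n^{c_0}$. Let $o_t$ denote a bound of the form $\Lambda(1+\mathcal R_t)^C/\sqrt n$, and take $c_0$ small enough that $o_t\le n^{-1/4}$. We drop the time index and set $\Delta=\xi-G\gamma$.

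**Signal recursion.** We have $\langle\eta,\xi\rangle/n=O(o_t)$ and $\|\xi\|^2/n=1+O(o_t)$. Expanding $\|u\|^2$ gives $\hat\rho=\rho\sqrt{\bar y}+O(o_t)$. Hence, taking $p=\rho$ in Section 3.2,
$$\alpha=1+O(o_t),\qquad q=\epsilon_t\rho+\rho^{-1}+O(o_t).$$

In each empirical average involving $b$, we replace $\xi$ by $G\gamma$, apply (22), and then replace $(\alpha,\|\gamma\|,\hat\rho^{-2})$ by $(1,1,\rho^{-2})$. By (6), each step costs $O(o_t)$. Using (5), (7) and $|\epsilon|\le o_t$, we obtain
$$N^2=\delta\,\mathbb E(e_\rho+\epsilon_t\rho\eta_0)^2+O\big(o_t(1+q^2)\big)=\big(\psi(\rho)+\delta\epsilon_t^2\rho^2\big)(1+O(o_t)),$$
$$N\rho_{t+1}=\langle\eta,e\rangle/d+(\delta-\omega)\rho=\rho\psi(\rho)(1+O(o_t)).$$

This is (12) with error $O(o_t)$. Since $\psi$ is bounded and at least $\delta/\delta_{\mathsf{str}}>1$, it implies $1\le\rho_{t+1}\le C\rho_t$. Iterating it gives
$$\rho_{t+1}^{-1}\le Ce^{-c(t-\tau)}+\Lambda n^{-1/2}.\tag{23}$$
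The bound $\rho_{t+1}\le C^T\le e^{\log^3n}$ is also preserved.

**Residual recursion.** Replacing $\bar G$ by $G$ in $D_t$ costs at most $\Lambda$. After this replacement,
$$\sqrt d\,ND_t=qG^\top\eta-(G^\top G-nI)\gamma-G^\top\Delta+\Big[G^\top b-\gamma\sum_i\partial_\xi b_i\Big].$$
The first two terms have norm at most $\Lambda(1+|q|)\sqrt n$. The third has norm at most $(\sqrt n+\Lambda)\|\Delta\|$.

We test the bracket against a unit vector $\gamma'$ and Taylor expand in $\Delta$, keeping the other parameters fixed.

- At $\Delta=0$, it has mean zero for fixed parameters, by Gaussian integration by parts. By (22), it is at most $\Lambda\sqrt n$.
- The linear term has coefficients bounded by $\Lambda$. By (6), they are negligible unless $|\rho\eta_i|\le\Lambda$. This term is therefore at most $\Lambda(n/\rho+\sqrt n)^{1/2}\|\Delta\|$.
- The remainder is at most $\Lambda(1+\mathcal R_t)^C\|\Delta\|^2$.

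The formula for $N$ and (7) give $N\ge c(1+|q|)$ and $\sqrt\delta/N\le1+C/\rho+O(o_t)$. Thus
$$\|D_t\|\le\big(1+\Lambda\rho^{-1/2}+\Lambda n^{-1/4}\big)\mathcal R_t+\Lambda .$$

By (3), $\big|\|z^{t+1}\|-\sqrt d\big|\le\|D_t\|+\Lambda$. Substituting (3) into (4) gives
$$\|\xi^{t+1}-G\gamma_{t+1}\|\le(1+\Lambda/\sqrt n)\|D_t\|+\Lambda .$$
Therefore
$$\mathcal R_{t+1}\le\big(1+\Lambda\rho_t^{-1/2}+\Lambda n^{-1/4}\big)\mathcal R_t+\Lambda .$$

By (23), the product of these multipliers over $t<T$ is at most $\exp(C(\log\log n)^2)$. Since $\mathcal R_\tau\le\Lambda$, we get $\mathcal R_{t+1}\prec1$. This closes the induction and proves (12).

Finally, $\|\xi^t\|_\infty\le\Lambda+\mathcal R_t\prec1$. By (6), $b_i^t$ and $\partial_\xi b_i^t$ are then $O_\prec(1)$, and they are negligible outside a set of $O_\prec(n/\rho_t+\sqrt n)$ indices. Together with the estimates above, this proves (13). ∎

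## B Proofs for Section 3

*Proof of Lemma 3.3.* Given $\eta$, the direction of $u_\star$ is uniform in $\eta^\perp$. Hence $\|u_\star\|_\infty\le\Lambda$ w.h.p., which gives the first claim.

The block form of $\mathcal L$ shows that $\mathcal N_k=(-\delta)^{-k}\Pi_k(\bar W\bar W^\top)P^\perp$, where
$$\Pi_0=1,\qquad\Pi_1=\lambda-1,\qquad\Pi_{k+1}=(\lambda-1-\delta)\Pi_k-\delta\,\Pi_{k-1}.$$
These are the monic orthogonal polynomials of the limiting spectral law of $\bar W\bar W^\top$. Indeed, by the bidiagonal model [DE02], the Jacobi matrix of that law has diagonal $1,1+\delta,1+\delta,\dots$ and constant off-diagonal $\sqrt\delta$. So $n^{-1}\operatorname{tr}\mathcal N_k\to0$ in probability for each fixed $k\ge1$.

Given the singular values, the eigenvectors of $\mathcal N_k$ in $\eta^\perp$ are Haar distributed. For a fixed unit vector $a$ and fixed $s>0$, concentration on the sphere gives $|a^\top\mathcal N_ka|\le s+o(1)$, except with probability $2e^{-cs^2n}$.

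Take a $1/4$-net of the unit sphere on each set of $2m$ coordinates. There are at most $\binom n{2m}9^{2m}=e^{o(n)}$ points in total. So all principal submatrices of $\mathcal N_k$ of size $2m$ have norm $o(1)$, and each term of the series tends to zero. The bound $\|\mathcal N_k\|\le C\delta^{-k/3}$ controls the tail. ∎

*Proof of Lemma 3.4.* Let $K=\lceil\log^3n\rceil$. Write $\bar W=O_1\Sigma O_2^\top$, with $O_1,O_2$ independent Haar matrices, and condition on $\Sigma$.

We generate $O_1$ and $O_2$ only as they are needed. When $O_j^\top$ is applied to a new direction, we take its image to be the normalized projection of a fresh standard Gaussian vector $h^i$ onto the unexplored subspace. When $O_j$ is applied to a new direction, we draw its image using separate randomness. Finally, we apply $O_2^\top$ and $O_1^\top$ to the two components of $E$.

By induction, every vector explored in the singular bases is a linear combination of alternating products of $\Sigma$ and $\Sigma^\top$ applied to the $h^i$. Hence the singular coordinates of either component of $E$ have the form
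$$\sum_{i\le CK}P_i(\sigma_l)\,h_l^i,\qquad1\le l\le d-1,\tag{24}$$
for random polynomials $P_i$ of degree at most $K$. It suffices to prove the bound simultaneously for all vectors of this form.

Let $P$ have degree at most $K$. By Markov's inequality for polynomials, $|P|$ is at least half its maximum over $[\sigma_{\min},\sigma_{\max}]$ on a subinterval of length $cK^{-2}$. By Lemma 3.2, w.h.p. every such subinterval contains at least $cnK^{-3}$ singular values. So the orthonormal polynomials $\pi_0,\dots,\pi_K$ of the empirical law of the $\sigma_l$ satisfy $|\pi_k(\sigma_l)|\le CK^{3/2}$.

The $O(K^2)$ vectors $\big(\pi_k(\sigma_l)h_l^i/\sqrt{d-1}\big)_l$ span all vectors of the form (24). Their Gram matrix has conditional mean $I$, and its entries have variance $O(K^6/n)$. W.h.p., this matrix is therefore at least $I/2$, and all coordinates of these vectors are at most $\Lambda/\sqrt n$. The Cauchy–Schwarz inequality completes the proof. ∎
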